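# A Short Convergence Proof for the Interior Quasi-subgradient Method in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** A short, self-contained proof is given of the convergence and complexity theorems of Burachik, Hu and Yang for the interior quasi-subgradient method. The objective is continuous, quasi-convex and satisfies a Hölder condition of order $p\in(0,1]$ at the solution set. The proof consists of one telescoping inequality and a bound on the distance the iterates travel before entering a level set. It needs no auxiliary lemma on scalar sequences, and it removes the restriction $p=1$ from the weak convergence theorem for square-summable diminishing stepsizes. As in the original, convergence of the iterates requires finite dimension or a compatibility assumption on the proximal distance. For diminishing stepsizes, runs that meet the solution set infinitely often are set aside, and an example shows that this is necessary.

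**Keywords** Quasi-convex optimization · Interior subgradient method · Proximal distance · Weak convergence

**Mathematics Subject Classification (2010)** 65K05 · 90C26 · 49M37

## 1 Introduction

Ratio objectives in economics and engineering often lead to the problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in X:=\mathrm{cl}\,C\cap V. \tag{1}$$

Here $\mathbb H$ is a real Hilbert space, $f:\mathbb H\to\mathbb R$ is continuous and quasi-convex, $C$ is open and convex, and $V$ is closed and convex. We assume that the solution set $X^*$ is nonempty and write $f^*$ for the optimal value.

Subgradient methods for quasi-convex problems move along unit normals to level sets. Their Euclidean theory was developed by Nesterov [14], Kiwiel [10], Konnov [11] and Hu et al. [9], among others. In particular, Kiwiel obtained weak convergence in Hilbert spaces under regularity conditions. Non-Euclidean steps go back to mirror descent [5,13], and Auslender and Teboulle [2,3] extended them to general proximal distances. For Bregman distances in finite dimensions, Doan et al. [8] proved convergence of the iterates for convex problems, and Nesterov [15] gave complexity bounds for quasi-convex ones.

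Burachik, Hu and Yang [7] combined quasi-subgradients with proximal distances in Hilbert spaces. Their main result [7, Theorems 1–3] gives complexity bounds and convergence for constant, diminishing and dynamic stepsizes. We know of no other proof in this generality. Its hardest part is weak convergence for diminishing stepsizes. There they first prove $f(x_k)\to f^*$, using Lipschitz continuity and a lemma of Alber et al. [1], and then invoke weak lower semicontinuity. This confines the result to Hölder order $p=1$, and the case $p<1$ is posed as an open question in [7, Section 5].

Our aim is a simpler proof of these theorems. The main observation is that the limit $f(x_k)\to f^*$ is not needed. The steps taken from outside a level set of height above $f^*$ have finite total length, and the iterates return to that set infinitely often. So their distance from the set tends to zero, and the set, being closed and convex, contains all weak cluster points. The value of $p$ plays no role here, which answers the question of [7].

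The second simplification is to keep the middle term of the basic inequality. Uniqueness of the weak cluster point then follows from the compatibility assumption of [7] by a subtraction.

All constants of [7] are retained. One statement needs a correction: [7, Theorem 2(iii)] fails as printed if the method keeps moving inside $X^*$. Our version therefore carries the alternative that infinitely many iterates are already optimal; see Remark 2.

Section 2 fixes the notation, and Section 3 recalls the method. Section 4 proves the main theorems and, for completeness, the rates of [7, Theorems 4–6]. Theorems and assumptions are numbered as in [7]. Section 5 concludes.

## 2 Notations and preliminary results

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathbb H$, and $\rightharpoonup$ for weak convergence. We put $\mathrm{dist}(x,Z):=\inf_{z\in Z}\|x-z\|$ and $t_+:=\max\{t,0\}$. Quasi-convexity of $f$ means that every set $\{x:f(x)\le\alpha\}$ is convex.

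**Definition 1** The quasi-subdifferential of $f$ at $x$ is
$$\partial^{\mathrm Q}f(x):=\{g\in\mathbb H:\ \langle g,y-x\rangle\le0\ \text{ whenever } f(y)<f(x)\}.$$

The proofs quote only the following textbook facts; see [4].

**(F1)** Closed convex sets are weakly closed. A bounded sequence has a weak cluster point, and it converges weakly if it has only one.

**(F2)** Let $\phi$ be proper, lower semicontinuous, convex, and finite on an open set that meets $V$. If $y$ minimizes $\phi$ over $V$, then some $w\in\partial\phi(y)$ satisfies $\langle w,z-y\rangle\ge0$ for all $z\in V$.

## 3 Interior quasi-subgradient method

The next two definitions are those of [7, Definitions 4 and 5]. The symbols $\nabla_1$ and $\partial_1$ refer to the first variable.

**Definition 2** A function $d:\mathbb H\times\mathbb H\to[0,+\infty]$ is a *proximal distance* with modulus $\sigma>0$ if the following hold for every $y\in C\cap V$.

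- (D1) $d(\cdot,y)$ is proper, lower semicontinuous and convex. It is continuously differentiable on $C\cap V$, with $d(y,y)=0$ and $\nabla_1d(y,y)=0$.
- (D2) $\mathrm{dom}\,d(\cdot,y)\subseteq\mathrm{cl}\,C$ and $\mathrm{dom}\,\partial_1d(\cdot,y)=C$.
- (D3) $\langle\nabla_1d(x,y)-\nabla_1d(x',y),x-x'\rangle\ge\sigma\|x-x'\|^2$ for all $x,x'\in C\cap V$.

**Definition 3** A function $\mathcal H:\mathbb H\times\mathbb H\to[0,+\infty]$ is an *induced proximal distance* to $d$ if the following hold for all $z\in\mathrm{cl}\,C$, $x,y\in C$ and $\{y_k\}\subseteq C$.

- (H1) $\mathcal H(z,x)<\infty$ and $\mathcal H(x,x)=0$.
- (H2) $\langle\nabla_1d(y,x),z-y\rangle\le\mathcal H(z,x)-\mathcal H(z,y)$.
- (H3) If $\{y_k\}$ is bounded and $\mathcal H(z,y_k)\to0$, then $y_k\rightharpoonup z$.
- (H4) If $y_k\to z$, then $\mathcal H(z,y_k)\to0$.
- (H5) If $\|y_k\|\to\infty$, then $\mathcal H(z,y_k)\to\infty$.

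We fix such a pair $(d,\mathcal H)$ and put $\mathrm{dist}_{\mathcal H}(X^*,x):=\inf_{z\in X^*}\mathcal H(z,x)$.

**Algorithm 1** Start from $x_1\in C\cap V$. Given $x_k$, choose a unit vector $g_k\in\partial^{\mathrm Q}f(x_k)$ and a stepsize $v_k\ge0$, and set
$$x_{k+1}:=\arg\min\{v_k\langle g_k,z\rangle+d(z,x_k):z\in V\}.$$

From now on, $\{x_k\}$ is a sequence generated by Algorithm 1. By (F2), (D1), (D2) and induction, it stays in $C\cap V$, and the vector $a_k:=\nabla_1d(x_{k+1},x_k)$ satisfies

$$\langle a_k+v_kg_k,\,z-x_{k+1}\rangle\ge0\quad\text{for all }z\in V. \tag{2}$$

## 4 Convergence analysis

The following assumption is in force throughout this section.

**Assumption 1** *The function $f$ is continuous and quasi-convex, and there are $p\in(0,1]$ and $L>0$ with*
$$f(x)-f^*\le L\,\mathrm{dist}^p(x,X^*)\quad\text{for all }x\in\mathbb H.$$

Define $r_k\ge0$ by
$$f(x_k)=f^*+Lr_k^p,$$
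so that $r_k=0$ exactly when $x_k\in X^*$.

We begin with the basic inequality. Its two ingredients are known: the step estimate of [2], and the fact that a ball about a solution lies in the strict level set [10,11,14].

**Lemma 1** *For every $k$ we have $\|x_{k+1}-x_k\|\le v_k/\sigma$. If $x_k\notin X^*$ or $v_k=0$, then*

$$v_kr_k-\frac{v_k^2}{\sigma}\ \le\ \langle a_k,z-x_{k+1}\rangle\ \le\ \mathcal H(z,x_k)-\mathcal H(z,x_{k+1})\quad\text{for all }z\in X^*. \tag{3}$$

*Proof* By (D1), (D3) and (2) with $z=x_k$,
$$\sigma\|x_{k+1}-x_k\|^2\le\langle a_k,x_{k+1}-x_k\rangle\le v_k\langle g_k,x_k-x_{k+1}\rangle\le v_k\|x_{k+1}-x_k\|,$$
which gives the first claim.

Let $z\in X^*$. For $0\le t<r_k$, Assumption 1 gives $f(z+tg_k)\le f^*+Lt^p<f(x_k)$, so $t\le\langle g_k,x_k-z\rangle$ by Definition 1. Hence $v_k\langle g_k,x_k-z\rangle\ge v_kr_k$ when $r_k>0$, and this is trivial when $v_k=0$. By (2) and the first claim,
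$$\langle a_k,z-x_{k+1}\rangle\ge v_k\langle g_k,x_k-z\rangle+v_k\langle g_k,x_{k+1}-x_k\rangle\ge v_kr_k-\frac{v_k^2}{\sigma}.$$
The second inequality in (3) is (H2). ∎

In infinite dimensions we use the compatibility assumption of [7], and we need it only for the generated sequence.

**Assumption 2** *If $z,z'$ are weak cluster points of $\{x_k\}$ and $\langle a_k,z-z'\rangle\to0$, then $z=z'$.*

The next lemma contains the whole argument for convergence of the iterates.

**Lemma 2** *Suppose that (3) holds for all large $k$, that $\sum_kv_k^2<\infty$, and that $\liminf_kr_k=0$. Then $\{x_k\}$ is bounded and its weak cluster points lie in $X^*$. It converges weakly to a point of $X^*$ if*

(a) *Assumption 2 holds, or*

(b) *$\mathbb H$ is finite-dimensional.*

*Proof* For $z\in X^*$ put $E_k(z):=\mathcal H(z,x_k)+\frac1\sigma\sum_{i\ge k}v_i^2\ge0$. For large $k$, (3) becomes

$$0\le v_kr_k\le\langle a_k,z-x_{k+1}\rangle+\frac{v_k^2}{\sigma}\le E_k(z)-E_{k+1}(z).$$

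Thus $E_k(z)$ is eventually nonincreasing, and $\{x_k\}$ is bounded by (H5). The right-hand side is summable, so

$$\sum_kv_kr_k<\infty\qquad\text{and}\qquad\langle a_k,z-x_{k+1}\rangle\to0\quad\text{for all }z\in X^*. \tag{4}$$

Fix $\epsilon>0$ and consider the closed convex set $S_\epsilon:=\{x\in X:f(x)\le f^*+L\epsilon^p\}$. Given $k$, let $n\ge k$ be the first index with $r_n\le\epsilon$; it exists because $\liminf_i r_i=0$. Then $x_n\in S_\epsilon$ and $r_i>\epsilon$ for $k\le i<n$. By Lemma 1,

$$\mathrm{dist}(x_k,S_\epsilon)\le\|x_k-x_n\|\le\sum_{k\le i<n}\frac{v_i}{\sigma}\le\frac1{\sigma\epsilon}\sum_{i\ge k}v_ir_i. \tag{5}$$

The right-hand side tends to $0$ by (4). Every weak cluster point of $\{x_k\}$ is therefore a weak limit of points of $S_\epsilon$, and lies in $S_\epsilon$ by (F1). Hence it lies in $\bigcap_{\epsilon>0}S_\epsilon=X^*$.

(a) Let $z,z'$ be weak cluster points. Subtracting the limits in (4) for $z$ and $z'$ gives $\langle a_k,z-z'\rangle\to0$. So $z=z'$, and (F1) gives weak convergence.

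(b) Some subsequence converges in norm to a point $z\in X^*$, and along it $E_k(z)\to0$ by (H4). By monotonicity the whole sequence $E_k(z)$ tends to $0$. Hence $\mathcal H(z,x_k)\to0$, and (H3) applies. ∎

*Remark 1* Adding the tail of the errors to obtain a monotone quantity is the usual device for quasi-Fejér sequences. Summing stepsizes over an excursion is also a classical idea; see [6,12] and compare [1, Proposition 2]. In those works it is combined with a Lipschitz-type bound to control a function value or a gradient norm. In (5) it is applied to the distance from a level set, so no such bound is required. For the Euclidean distance, weak convergence goes back to Kiwiel [10], and we claim no novelty in that case.

### 4.1 Global convergence and iteration complexity

We now prove the main theorems. Write $D:=\mathrm{dist}_{\mathcal H}(X^*,x_1)$.

#### 4.1.1 Constant and diminishing stepsizes

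**Theorem 1** *Under Assumption 1, let $v_k\equiv v>0$. Then:*

(i) $\displaystyle\min_{i\le k}f(x_i)\le f^*+L\Big(\frac v\sigma+\frac D{kv}\Big)^p$ *for every $k$.*

(ii) $\displaystyle\liminf_{k\to\infty}f(x_k)\le f^*+L\Big(\frac v\sigma\Big)^p$.

**Theorem 2** *Under Assumption 1, let $v_k>0$, $v_k\to0$ and $\sum_kv_k=\infty$. Then:*

(i) $\displaystyle\min_{i\le k}f(x_i)\le f^*+L\bigg(\frac{D+\frac1\sigma\sum_{i=1}^kv_i^2}{\sum_{i=1}^kv_i}\bigg)^p$ *for every $k$.*

(ii) $\displaystyle\liminf_{k\to\infty}f(x_k)=f^*$.

(iii) *Suppose also that $\sum_kv_k^2<\infty$, and that Assumption 2 holds or $\mathbb H$ is finite-dimensional. Then $x_k\in X^*$ for infinitely many $k$, or $\{x_k\}$ converges weakly to a point of $X^*$.*

*Proof of Theorems 1 and 2* (i) If one of $x_1,\dots,x_k$ is optimal, there is nothing to prove. Otherwise, sum (3) and take the infimum over $z\in X^*$ to get
$$\Big(\min_{i\le k}r_i\Big)\sum_{i=1}^kv_i\le D+\frac1\sigma\sum_{i=1}^kv_i^2.$$
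This is (i) in both theorems.

(ii) In both theorems it suffices to show that $\liminf_k(r_k-v_k/\sigma)\le0$. If this fails, there are $\epsilon>0$ and $m$ with $r_k-v_k/\sigma\ge\epsilon$ for all $k\ge m$. These iterates are not optimal, so summing (3) gives $\epsilon\sum_{k\ge m}v_k\le\mathcal H(z,x_m)<\infty$ for any $z\in X^*$. This contradicts $\sum_kv_k=\infty$.

(iii) If only finitely many iterates are optimal, then (3) holds for all large $k$. By (ii), Lemma 2 applies. ∎

*Remark 2* The first alternative in Theorem 2(iii) is not printed in [7], but it cannot be dropped. Take
$$\mathbb H=C=V=\mathbb R,\qquad d(x,y)=\mathcal H(x,y)=\tfrac12(x-y)^2,\qquad f(x)=(-x)_+.$$
Then $X^*=[0,\infty)$, Assumption 1 holds with $p=L=1$, and $\partial^{\mathrm Q}f(x)=\mathbb R$ on $X^*$. The choices $x_1=0$, $g_k=-1$ and $v_k=1/k$ are admissible, and they give $x_k\to\infty$.

The proof in [7] excludes this case tacitly: it applies its inequality (21) at every step, although that inequality is established only for $x_k\notin X^*$. If the method is stopped at its first optimal iterate, the alternative reduces to finite termination at a solution.

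#### 4.1.2 Dynamic stepsize

**Theorem 3** *Under Assumption 1, let*

$$v_k=\frac\sigma2\lambda_k\Big(\frac{f(x_k)-f^*}{L}\Big)^{1/p},\qquad0<\underline\lambda\le\lambda_k\le\overline\lambda<2. \tag{6}$$

*Then:*

(i) $\displaystyle\min_{i\le k}f(x_i)\le f^*+L\bigg(\frac{4D}{k\sigma\underline\lambda(2-\overline\lambda)}\bigg)^{p/2}$ *for every $k$.*

(ii) $\displaystyle\lim_{k\to\infty}f(x_k)=f^*$.

(iii) *If Assumption 2 holds or $\mathbb H$ is finite-dimensional, then $\{x_k\}$ converges weakly to a point of $X^*$.*

*Proof* The stepsize $v_k=\frac\sigma2\lambda_kr_k$ vanishes when $x_k\in X^*$, so (3) holds for every $k$. Its left-hand side is

$$v_kr_k-\frac{v_k^2}\sigma=\frac\sigma4\lambda_k(2-\lambda_k)r_k^2\ge\mu r_k^2,\qquad\mu:=\frac\sigma4\underline\lambda(2-\overline\lambda). \tag{7}$$

Summing (3) and taking the infimum over $z$ gives $\sum_kr_k^2\le D/\mu$, which implies (i) and (ii). Since $v_k\le\sigma r_k$, we also have $\sum_kv_k^2<\infty$, and Lemma 2 gives (iii). ∎

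*Remark 3* (a) In [7], Theorems 1–3 rest on Proposition 4, on Lemmas 6–8, and on three quoted results about scalar sequences (Lemmas 1, 4 and 5). Lemma 1 above proves what is needed from Proposition 4 and Lemmas 6 and 7. The three results on sequences are not used, and the separate two-sided estimate of [7, Lemma 8] is replaced by the subtraction in Lemma 2(a).

(b) The proof of [7, Theorem 2(iii)(a)] uses $f(x_{k+1})-f(x_k)\le L\|x_{k+1}-x_k\|$. This asks more than Assumption 1 provides even when $p=1$, since that assumption only compares $f(x)$ with $f^*$. Estimate (5) avoids this step and works for every $p\in(0,1]$.

### 4.2 Convergence rates

The rates of [7] also follow from (3). The recursions are solved by standard arguments, as in [16] and [9, Lemmas 2.2 and 2.3]. We include them only so that all six theorems of [7] are covered.

**Assumption 3** *There are $\eta,q>0$ with $f(x)-f^*\ge\eta\,\mathrm{dist}^q_{\mathcal H}(X^*,x)$ for all $x\in X$.*

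Put $u_k:=\mathrm{dist}_{\mathcal H}(X^*,x_k)$, $\kappa:=(\eta/L)^{1/p}$ and $\theta:=q/p$. Whenever (3) holds, taking the infimum over $z$ and using Assumption 3 gives

$$u_{k+1}\le u_k-v_kr_k+\frac{v_k^2}\sigma,\qquad r_k\ge\kappa u_k^\theta. \tag{8}$$

#### 4.2.1 Constant stepsize

**Theorem 4** *Under Assumptions 1 and 3, let $v_k\equiv v>0$, and suppose that no iterate is optimal.*

(i) *If $q=p$, there is $\tau\in[0,1)$ such that*
$$u_{k+1}\le\tau^ku_1+\max\Big\{\Big(\frac L\eta\Big)^{1/p},v\Big\}\frac v\sigma\quad\text{for all }k.$$

(ii) *If $q>p$ and $v^{2q-p}<\frac L\eta\sigma^{q-p}(p/q)^q$, there is $\tau\in(0,1)$ such that*
$$u_{k+1}\le\tau^ku_1+\Big(\frac L\eta\Big)^{1/q}\Big(\frac v\sigma\Big)^{p/q}\quad\text{for all }k.$$

*Proof* (i) With $\tau:=(1-\kappa v)_+$, (8) gives $u_{k+1}\le\tau u_k+v^2/\sigma$. Iterate this and note that $v/(1-\tau)=\max\{1/\kappa,v\}$.

(ii) Let $\bar u:=(L/\eta)^{1/q}(v/\sigma)^{p/q}$, so that $\kappa\bar u^\theta=v/\sigma$. By (8) and the convexity of $t\mapsto t^\theta$,
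$$u_{k+1}-\bar u\le u_k-\bar u-\kappa v(u_k^\theta-\bar u^\theta)\le\tau(u_k-\bar u),\qquad\tau:=1-\kappa v\theta\bar u^{\theta-1}.$$
Here $\tau\in(0,1)$, because $(1-\tau)^q=\frac\eta L(q/p)^q\sigma^{p-q}v^{2q-p}<1$. Iterating gives the claim. ∎

#### 4.2.2 Diminishing stepsize

**Theorem 5** *Under Assumptions 1 and 3 with $q=p$, let $v_k=ck^{-s}$, where $c>0$ and $0<s<1$. If no iterate is optimal, then*
$$u_k\le\frac{2c}\sigma\Big(\frac L\eta\Big)^{1/p}k^{-s}\quad\text{for all large }k.$$

*Proof* Put $y_k:=u_k/v_k$. Since $v_k/v_{k+1}=1+O(1/k)=1+o(v_k)$, (8) gives, for large $k$,
$$y_{k+1}\le\frac{v_k}{v_{k+1}}\Big((1-\kappa v_k)y_k+\frac{v_k}\sigma\Big)\le\Big(1-\frac34\kappa v_k\Big)y_k+\frac{9v_k}{8\sigma}.$$
With $b:=3/(2\kappa\sigma)$, this reads $y_{k+1}-b\le(1-\frac34\kappa v_k)(y_k-b)$. The factors eventually lie in $(0,1)$, and their product tends to $0$ because $\sum_kv_k=\infty$. Hence $\limsup_ky_k\le b<2/(\kappa\sigma)$. ∎

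#### 4.2.3 Dynamic stepsize

**Theorem 6** *Under Assumptions 1 and 3, let $v_k$ be given by (6).*

(i) *If $2q=p$, there is $\tau\in[0,1)$ such that $u_{k+1}\le\tau^ku_1$ for all $k$.*

(ii) *If $2q>p$, there is $\gamma>0$ such that $u_{k+1}\le u_1(1+\gamma k)^{-p/(2q-p)}$ for all $k$.*

*Proof* By (7) and (8), $u_{k+1}\le u_k-\mu\kappa^2u_k^{2\theta}$ for all $k$. This gives (i) with $\tau:=(1-\mu\kappa^2)_+$.

For (ii), put $\rho:=2\theta-1>0$. The bound is trivial when $u_{k+1}=0$. Otherwise $u_1\ge\dots\ge u_{k+1}>0$, and the convexity of $t\mapsto t^{-\rho}$ gives
$$u_{i+1}^{-\rho}\ge u_i^{-\rho}+\rho u_i^{-\rho-1}(u_i-u_{i+1})\ge u_i^{-\rho}+\rho\mu\kappa^2\quad\text{for }i\le k.$$
Summing gives (ii) with $\gamma:=\rho\mu\kappa^2u_1^\rho$. If $u_1=0$, any $\gamma>0$ will do. ∎

## 5 Conclusion

The convergence and complexity theorems of [7] follow from the telescoping inequality (3) and the path-length estimate (5). Working with the distance from a level set shortens the proof and removes the need for Lipschitz continuity. In particular, under Assumptions 1 and 2, the method with square-summable but nonsummable positive stepsizes visits the solution set infinitely often or converges weakly to a solution, for every Hölder order $p\in(0,1]$.
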